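# WHEN IS SOFTMAX ATTENTION A MIRROR GRADIENT? RIGIDITY, UNIQUENESS, AND EXCEPTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For generic keys, nonconstant softmax attention is a gradient in a constant metric only when its values are a symmetric linear image of its keys, up to translation. Hopfield-type energies, however, may use an arbitrary convex Lagrangian, and hence a metric that varies with the state. We ask whether this freedom gives an energy to more attention maps. In dimension $d\ge3$, with $P\ge\max\{d+3,10\}$ generic keys and values in general position, it does not, even locally and even without convexity. In this setting, the concave–convex energies of tied attention are spanned by the modern Hopfield energy and its Legendre dual. For $P=d+1$ the answer changes. We give a finite criterion for these memories and, outside one tied family, list all local solutions. The list contains untied maps that have no constant-metric potential but decrease an explicit entropic energy at every temperature.

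## 1 INTRODUCTION

Tied softmax attention is a concave–convex step for the modern Hopfield energy (Yuille and Rangarajan, 2003; Ramsauer et al., 2021). The convex part of that energy is quadratic, but the surrounding theory allows much more. Graded-response networks and their successors build energies from general convex functions (Hopfield, 1984; Krotov and Hopfield, 2021; Santos et al., 2025), and such dynamics can be read as mirror descent (Halder et al., 2019). Given an untied attention map, can a suitable convex function supply an energy that no constant metric supplies?

Earlier necessary conditions for fixed-memory attention use a constant metric. Smart et al. (2025) derived the Euclidean symmetry constraint. Anonymous (2027), our starting point, solved it: for distinct, noncollinear keys with distinct pair sums, attention is a gradient exactly when $U=\alpha K+\mathbf 1b^\top$. That paper also settles constant metrics and leaves state-dependent ones outside its scope. For evolving mean-field tokens, Lin and Chang (2026) exclude general mobilities by exhibiting circulating motion. Our differential condition is the classical entropy equation for conservation laws (Friedrichs and Lax, 1971). Its compatibility relations were studied by Conlon and Liu (1981) and Sévennec (1994), and Jenssen and Kogan (2011) determined the possible sizes of its solution space for eigenframes in dimension three. These general results do not identify the softmax maps that have a solution.

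We first solve the equation for $d+1$ key–value pairs. In barycentric coordinates its coefficients are linear, so the constant-coefficient operators that annihilate a solution form an ideal preserved by explicit vector fields. Classifying the invariant varieties leads to all solutions. Untied solutions come from one geometric coincidence: an edge of the key simplex is orthogonal to the opposite face of the value simplex.

We then pass to larger memories. Actual queries cannot isolate an arbitrary submemory, but nonexistence has a polynomial certificate in the attention weights, and this certificate transfers to actual queries. With enough pairs the coincidence can always be avoided, which gives rigidity and uniqueness.

## 2 Setup and Energy Structure

Let $K,U\in\mathbb R^{P\times d}$ have rows $k_i^\top,u_i^\top$. We absorb the inverse temperature into $K$ and write
$$F(q)=U^\top s(q),\qquad s(q)=\operatorname{softmax}(Kq),\qquad Z(q)=\sum_i e^{k_i^\top q}.$$
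A *symmetrizer* on an open set $\Omega$ is a function $\eta\in C^2(\Omega)$ such that
$$\nabla^2\eta(q)\,DF(q)\ \text{ is symmetric for all }q\in\Omega. \tag{1}$$
It is *nontrivial* if $\nabla^2\eta\not\equiv0$. Convexity is not required. Below, smooth means $C^\infty$.

**Proposition 1 (Three energy classes).** *Let $F$ be nonconstant and $\Omega$ be connected. Each of the following yields a nontrivial symmetrizer on $\Omega$.*

1. *Mirror gradient: $\nabla^2\eta\,F=\nabla\Phi$, where $\eta\in C^2$ and $\nabla^2\eta\succ0$.*
2. *Concave–convex step: $\nabla G(F(q))=\nabla\Phi(q)$, where $G,\Phi\in C^2$, $\nabla^2G\succ0$, and $\nabla^2\Phi\succeq0$.*
3. *Lyapunov function affine in gain and input: there are $C^1$ maps $E_0,E_1,\psi$, with $\psi$ nonconstant, such that $E_0-tE_1-x^\top\psi$ is nonincreasing along $\dot q=-q+tF(q)+x$ for all $x\in\mathbb R^d$ and at least two values of $t$.*

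*Proof.* In case 1, $DF^\top\nabla\eta=\nabla(F^\top\nabla\eta-\Phi)$. Symmetry of its Jacobian is (1).

In case 2, $\nabla^2\Phi=DF^\top\nabla^2G\not\equiv0$, and $\nabla^2\Phi\,DF=DF^\top\nabla^2G\,DF$ is symmetric.

In case 3, fix $q,t$ and put $x=q-tF(q)+v$. The derivative of the energy is a nonpositive quadratic in $v$ that vanishes at $v=0$, so its linear part vanishes. Using both values of $t$ gives $\nabla E_0=D\psi^\top q$ and $\nabla E_1=D\psi^\top F$. Thus $\eta=q^\top\psi-E_0$ satisfies $\nabla\eta=\psi$ and $\nabla^2\eta\,F=\nabla E_1$. The calculation for case 1 applies. □

Quadratic $\eta$ in case 1, or quadratic $G$ in case 2, recovers a constant metric.

## 3 Exact Characterization for Simplex Memories

A *simplex memory* has $P=d+1$, affinely independent keys, and affinely independent values. Let $\nu_i$ be the gradient of the $i$th barycentric coordinate of the value simplex. The only linear relation among these vectors is $\sum_i\nu_i=0$. Define
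$$B=\sum_i k_i\nu_i^\top,\qquad \omega=\sum_i\nu_i\wedge k_i.$$
Then $B$ is invertible and $k_i-k_j=B(u_i-u_j)$. Also, $\omega=0$ exactly when $B$ is symmetric.

Call $i\ne j$ *twins* if $k_i-k_j$ is orthogonal to the face spanned by the other values. Equivalently,
$$k_i-k_j=w_{ij}\nu_i-w_{ji}\nu_j \tag{2}$$
for some scalars $w_{ij},w_{ji}$. For twins, put $\ell_{ij}(p)=w_{ij}p_i-w_{ji}p_j$. Where $\ell_{ij}\neq0$, define
$$\phi_{ij}(p)=p_i\,\chi(p_j/p_i),\qquad \chi''(t)=-\frac1{t(w_{ij}-w_{ji}t)},$$
so that $\partial_i\partial_j\phi_{ij}=1/\ell_{ij}$.

For a simplex memory, $q$, $p=s(q)$, and $y=F(q)=U^\top p$ are equivalent coordinates. The field $\nabla\eta\circ F^{-1}$ has a symmetric Jacobian exactly when (1) holds. Locally, therefore, the relation $\nabla G\circ F=\nabla\eta$ matches symmetrizers with functions $G$ for which $\nabla G\circ F$ is a gradient. Affine functions correspond to affine functions.

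**Theorem 2 (Simplex classification).** *Consider a simplex memory with $d\ge3$ in which some two indices are not twins. Fix a ball in the open probability simplex on which no $\ell_{ij}$ vanishes. For smooth $G$, the field $\nabla G\circ F$ is a gradient on the corresponding queries if and only if, up to an affine function,*
$$G=\frac\alpha2\,y^\top By+\gamma\sum_i p_i\log p_i+\sum_{\substack{i<j\\ \text{twins}}}c_{ij}\phi_{ij}(p), \tag{3}$$
*where the constants satisfy*
$$\alpha\,\omega=0,\qquad \gamma\,\omega=\sum_{\substack{i<j\\ \text{twins}}}c_{ij}\,\nu_i\wedge\nu_j. \tag{4}$$

Appendix A gives the proof. It also shows that $\omega=0$ when all pairs are twins. Hence every simplex memory with $d\ge3$ obeys the same finite criterion: a nontrivial smooth local symmetrizer exists exactly when $\omega$ and the twin forms $\nu_i\wedge\nu_j$ are linearly dependent.

### 3.1 An untied map with an entropic energy

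Some solutions with $\omega\ne0$ are globally convex.

**Proposition 3 (An energy beyond constant metrics).** *Let $d\ge2$ and $\beta>0$. Put $p_i=e^{\beta q_i}/(1+\sum_je^{\beta q_j})$ for $1\le i\le d$ and $p_0=1-\sum_{i\ge1}p_i$. Let*
$$F(q)=M(p_1,\dots,p_d)^\top,\qquad M=\begin{pmatrix}3&1\\2&1\end{pmatrix}\oplus I_{d-2}.$$
*No invertible symmetric $H$ makes $HF$ a gradient. Nevertheless, $F$ is a concave–convex step. On the open value simplex it has an energy $E$, bounded below, with $E(F(q))-E(q)\le-c\|F(q)-q\|^2$ for some $c>0$.*

*Proof.* The keys $0,\beta e_1,\dots,\beta e_d$ have distinct pair sums. By the result of Anonymous (2027, Corollary 2) quoted in Section 1, a gradient $HF$ requires $HM$ to be scalar. This is impossible because $M$ is not symmetric.

Define
$$G=\sum_{i=0}^dp_i\log p_i+p_2\log\frac{p_2}{p_1}-p_2,\qquad (p_1,\dots,p_d)^\top=M^{-1}y,$$
$$\eta(x)=\tfrac32x_1^2-4x_1x_2+3x_2^2+e^{x_2-x_1}+\tfrac12\sum_{i\ge3}x_i^2.$$
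Both functions are strongly convex. At $x=\beta q$,
$$\nabla_pG=(x_1-e^{x_2-x_1},\ 2x_2-x_1,\ x_3,\dots,x_d)^\top=M^\top\nabla\eta(x).$$
Thus $\nabla G\circ F=\nabla\Phi$ for $\Phi(q)=\eta(\beta q)/\beta$. The energy $E=G-\Phi$ is bounded below on the simplex. Convexity of $\Phi$ gives
$$E(q)-E(F)\ge G(q)-G(F)-\nabla G(F)^\top(q-F)\ge c\|F-q\|^2.\qquad\square$$

In particular, this untied map has no nonconstant periodic orbit at any temperature. A linear change of query coordinates and a translation of the keys give such an example for every simplex of keys.

### 3.2 A test on three key–value pairs

For any memory, define
$$\tau_{ijl}=k_i^\top(u_j-u_l)+k_j^\top(u_l-u_i)+k_l^\top(u_i-u_j).$$
In a simplex memory, $\tau_{ijl}=\omega(u_j-u_i,u_l-u_i)$. Extend $c_{ij}$ skew-symmetrically, with zeros on non-twins. Evaluating on the same two vectors turns the second equation in (4) into
$$\gamma\,\tau_{ijl}=c_{ij}+c_{jl}+c_{li}\qquad\text{for all }i,j,l. \tag{5}$$

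**Corollary 4 (Triple test).** *In Theorem 2, suppose that no two of the distinct indices $i,j,l$ are twins. Modulo affine functions, the solution space is zero if $\tau_{ijl}\ne0$, and is two-dimensional if $\omega=0$.*

*Proof.* In the first case, (4) and (5) give $\alpha=\gamma=0$. In both cases all triangle sums of $c$ vanish, so $c_{mm'}=r_m-r_{m'}$, where $r$ agrees on non-twins. To obtain $c=0$, it suffices to exclude an index $m$ that is a twin of all of $i,j,l$.

Such an index gives $\tau_{ijl}=\sum_{\rm cyc}(k_i-k_m)^\top(u_j-u_l)=0$, which settles the first case. It also gives $k_i-k_j\in\operatorname{span}(\nu_i,\nu_j,\nu_m)$. If $B$ is symmetric, the coefficient of $\nu_m$ is
$$(k_i-k_j)^\top(u_m-u_l)=(u_i-u_j)^\top(k_m-k_l)=0.$$
Then $i,j$ are twins, a contradiction. □

## 4 Larger Generic Memories Are Rigid

For an integer $N$, consider the following hypotheses.

**(K)** Any $d+1$ keys are affinely independent, and the sums $k_{i_1}+\dots+k_{i_N}$ with $i_1\le\dots\le i_N$ are distinct.

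**(V)** Either no four affine hyperplanes cover the values, or $P\ge\max\{d+3,10\}$ and any $d+1$ values are affinely independent.

Both conditions are open, and (K) holds almost surely for keys with a joint density. The values may depend on the keys in any way. The first alternative in (V) holds once some $4d+1$ values are in general position, whatever the others are.

**Theorem 5 (Rigidity and uniqueness).** *For each $d\ge3$ there is an integer $N=N(d)$ such that, under (K) and (V), the following are equivalent:*

1. *$F$ has a nontrivial symmetrizer on some open set.*
2. *$F$ is a mirror gradient on $\mathbb R^d$.*
3. *$U=KM+\mathbf 1b^\top$ for some invertible symmetric $M$ and some $b\in\mathbb R^d$.*

*In that case, every smooth symmetrizer on a connected open set has the form*
$$\eta(q)=\tfrac a2\,q^\top M^{-1}q+c\log Z(q)+\text{affine}. \tag{6}$$
*Moreover, $F$ is a concave–convex step on some nonempty open set if and only if item 3 holds with $M\succ0$.*

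The link to Section 3 is the next lemma, proved in Appendix B.

**Lemma 6 (Transfer from a submemory).** *For $d\ge3$ there is an $N(d)$ with the following property. Suppose that (K) holds, and that some simplex submemory contains three indices $i,j,l$, no two of which are twins in that submemory.*

*(a) If $\tau_{ijl}\ne0$, the full map has no nontrivial symmetrizer on any open set.*

*(b) If item 3 of Theorem 5 holds, every smooth symmetrizer of the full map on a connected open set has the form (6).*

*Proof of Theorem 5.* We first show that every triple $i,j,l$ with noncollinear values lies in such a submemory. Put $\Pi_l=\{y:(k_i-k_j)^\top(y-u_l)=0\}$, and define $\Pi_i,\Pi_j$ cyclically. It suffices to extend the triple to an affine basis of values such that none of these three hyperplanes contains all $d-2$ added values.

Under the first alternative in (V), choose a value outside these hyperplanes and outside a hyperplane through $u_i,u_j,u_l$. Then complete the basis. Under the second alternative, at least $\max\{d,7\}$ values remain, and each $\Pi$ contains at most $d-1$ of them.

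- For $d\ge5$, include a value outside each $\Pi$.
- For $d=4$, at most $9$ of the at least $21$ pairs lie in a single $\Pi$.
- For $d=3$, at most $6$ of the at least $7$ values lie in some $\Pi$.

Assume item 1. By Lemma 6(a), $\tau_{ijl}=0$ whenever $u_i,u_j,u_l$ are noncollinear. Fix a simplex submemory. Its matrix $B$ is then symmetric. Write $k_m=Bu_m+v+\delta_m$, with $\delta_m=0$ on the submemory. We obtain
$$\delta_m^\top(u_i-u_j)=\tau_{mij}=0$$
whenever $\delta_i=\delta_j=0$ and $u_m,u_i,u_j$ are noncollinear.

If $u_m$ is not a vertex of the chosen simplex, it lies on at most one edge line. The other edges span $\mathbb R^d$, so $\delta_m=0$. Thus every value is attained at an index with $\delta=0$. If some remaining $\delta_m$ were nonzero, fix $j$ with $\delta_j=0$ and $u_j\ne u_m$. Every value would lie on the line through $u_m,u_j$ or in the hyperplane $\delta_m^\top(y-u_j)=0$, contrary to (V). This proves item 3 with $M=B^{-1}$.

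Under item 3, take $\eta=\log Z$, $\psi=\nabla\eta$, and $\Phi=\frac12\psi^\top M\psi+b^\top\psi$. This gives item 2, and Proposition 1 then gives item 1. Lemma 6(b) gives (6).

Finally, a concave–convex step gives item 1 and makes $DF=(\nabla^2G)^{-1}\nabla^2\Phi$ have nonnegative spectrum. Since $DF=M\nabla^2\log Z$, the law of inertia gives $M\succ0$. Conversely, take $G(y)=\frac12y^\top M^{-1}y$. □

**Corollary 7 (Uniqueness of the Hopfield energy).** *Let $U=K$ satisfy the hypotheses of Theorem 5, and let $D$ be the interior of the convex hull of the keys. Suppose $\nabla G\circ F=\nabla\Phi$, with $G$ smooth on $D$ and $\Phi$ smooth on $\mathbb R^d$. Then, on $D$,*
$$G-\Phi=c\big(\tfrac12\|q\|^2-\log Z\big)+a\big((\log Z)^*-\tfrac12\|q\|^2\big)+\text{constant}.$$
*If $G$ extends smoothly to $\mathbb R^d$, then $a=0$.*

*Proof.* The function $\Phi$ is a symmetrizer, so $\nabla\Phi=aq+cF+v$ by (6). The map $F=\nabla\log Z$ is a diffeomorphism onto $D$, with inverse $\nabla(\log Z)^*$. Hence $\nabla G(y)=a\nabla(\log Z)^*(y)+cy+v$. Integration gives the formula, and boundedness of $\nabla G$ on $D$ forces $a=0$. □

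The two terms are the energy of Ramsauer et al. (2021) and its dual in the sense of Toland (1978).

**The role of the hypotheses.** Proposition 3 shows that rigidity fails for $P=d+1$. For $d=2$, it is classical that (1) has infinitely many independent local solutions wherever $DF$ has distinct real eigenvalues (see Jenssen and Kogan, 2011). Some condition on the values is needed: if $F=fe_1$, every $\eta$ with $\partial_1\eta=f$ satisfies (1). Some condition on the keys is also needed. With keys $\sigma\in\{-1,1\}^d$ and values $\nabla\Gamma(\sigma)$ for multi-affine $\Gamma$, the map is the higher-order Hopfield update $\nabla\Gamma(\tanh q)$. It has the symmetrizer $\sum_j\log\cosh q_j$.

## 5 Discussion and Conclusion

For large generic memories with nondegenerate values, the constant-metric certificate of Anonymous (2027) already decides whether any concave–convex representation exists. An asymmetric memory of this kind also has no Lyapunov function that is affine in gain and input in the sense of Proposition 1. Simplex memories are more flexible, and twin pairs account for all of their additional energies.

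Several cases remain open. The general-position alternative in (V) leaves out $P=d+2$ and finitely many pairs $(d,P)$ with $P\le9$. We do not list all solutions for the tied simplices in which every pair is twin. The proof gives no explicit value of $N(d)$, although rationally independent keys meet the sum condition for every $N$. The results do not exclude an arbitrary Lyapunov function for one fixed map: every contraction has one.

## A Proof of the simplex classification

Put $n=d+1$, $\Sigma=\sum_mp_m$, and $\bar z=\sum_mz_m\nu_m$ for $z\in\mathbb C^n$. A *clique* is a set of pairwise twins. Besides the Nullstellensatz, we use two standard algebraic facts.

- A derivation of $\mathbb C[z]$ that preserves an ideal preserves its minimal primes (Seidenberg, 1967).
- (Koszul exactness.) Let the $d$ coordinates of $v$ be independent linear forms. If a polynomial exterior form $\theta$ of exterior degree less than $d$ satisfies $v\wedge\theta=0$, then $\theta=v\wedge\theta'$ for a polynomial form $\theta'$.

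Suppose $i,j$ are twins and $m$ is a twin of both. Adding the three relations (2) and using independence of $\nu_i,\nu_j,\nu_m$ gives $w_{im}=w_{ij}$. Hence $k_m\in\rho+\mathbb R\nu_m$, where $\rho=k_i-w_{ij}\nu_i$. Consequently,
$$\text{any two common twins of a twin pair are twins.} \tag{7}$$
If all pairs are twins, the same formula gives $\omega=\sum_m\nu_m\wedge\rho=0$.

### A.1 The homogeneous equation

On the cone over the given ball, put $y=U^\top p/\Sigma$ and $g(p)=\Sigma\,G(y)$. Write $g_{ij}=\partial_i\partial_jg$ and $\mathcal D=\sum_m\nu_m\partial_m$. Then $\mathcal Dg=\nabla G(y)$. Substituting $p_m=e^{k_m^\top q}$ shows that $\nabla G\circ F$ is a gradient exactly when
$$\mathcal Lg:=\sum_mp_m\,\partial_m\mathcal Dg\wedge k_m=0. \tag{8}$$
Euler's identity $\sum_mp_mg_{mj}=0$ gives
$$\mathcal Lg=\sum_{i<j}g_{ij}\,(p_i\nu_j-p_j\nu_i)\wedge(k_i-k_j). \tag{9}$$
For twins, the summand equals $-\ell_{ij}g_{ij}\,\nu_i\wedge\nu_j$. Thus $\mathcal L\phi_{ij}=-\nu_i\wedge\nu_j$. Direct differentiation also gives
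$$\mathcal L\sum_m\gamma_mp_m\log\frac{p_m}\Sigma=\sum_m\gamma_m\nu_m\wedge k_m-\Big(\sum_m\gamma_m\nu_m\Big)\wedge\frac{K^\top p}\Sigma. \tag{10}$$
If $\omega=0$, then $G=\frac12y^\top By$ is a solution, because $BF=\nabla\log Z+\text{constant}$. These formulas prove sufficiency in Theorem 2.

Now let $g$ solve (8). For $f\in\mathbb C[z]$, commuting $f(\partial)$ past the factors $p_m$ gives
$$f(\partial)\mathcal L=\mathcal Lf(\partial)+(Xf)(\partial),\qquad Xf=\bar z\wedge R_f,\quad R_f=\sum_mz_m\frac{\partial f}{\partial z_m}k_m. \tag{11}$$
The components of $X$ are derivations. Expanding $\mathcal D\wedge\mathcal Lg=0$ and using $\mathcal D\wedge\mathcal D=0$ yields
$$Q(\partial)g=0,\qquad Q(z)=\sum_jz_j\,\nu_j\wedge\bar z\wedge k_j=\sum_{i<j}Q_{ij}z_iz_j, \tag{12}$$
where $Q_{ij}=\nu_i\wedge\nu_j\wedge(k_i-k_j)$. This coefficient vanishes exactly for twins, so $Q\ne0$.

Call an ideal *admissible* if it is homogeneous, is preserved by the components of $X$, and contains the components of $Q$. By homogeneity of $g$, (11), and (12), the ideal $I=\{f:f(\partial)g=0\}$ is admissible.

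### A.2 Invariant varieties

For $S\subseteq[n]$, let $L_S$ be the complex span of the vectors $k_i-k_j$ with $i,j\in S$. It has dimension $|S|-1$.

**Lemma 8.** *Let $V\not\subseteq\mathbb C\mathbf 1$ be an irreducible component of the zero set of an admissible ideal, and let $S=\{m:z_m\not\equiv0\text{ on }V\}$. Then $S$ is a clique. Either $V=\mathbb C^S$, or $V$ is a hyperplane of $\mathbb C^S$ on which $\bar z\in L_S$.*

*Proof.* The variety $V$ is a cone, and $X$ preserves its ideal. Fix a general point $z\in V$, so that $\bar z\ne0$. For $f\in\mathbb C[z_m:m\in S]$ vanishing on $V$, we have $\sum_mz_m\,\partial f/\partial z_m=0$ at $z$. Hence $R_f(z)\in L_S$, and affine independence of the keys makes $df(z)\mapsto R_f(z)$ injective. Also $R_f(z)\in\mathbb C\bar z$, since $Xf(z)=0$. Therefore $V$ has codimension at most one in $\mathbb C^S$.

If $V=\mathbb C^S$, then $Q|_V=0$ shows that $S$ is a clique. Otherwise $V=\{f=0\}\subset\mathbb C^S$ with $f$ irreducible, $R_f\not\equiv0$ on $V$, and $\bar z\in L_S$ on $V$. If $S\ne[n]$, the map $z\mapsto\bar z$ is injective on $\mathbb C^S$. Then $V$ lies in a proper subspace, so $f$ is linear. If $S=[n]$, then $f$ divides a nonzero component of $Q$, so $f$ is linear or is a quadric without square terms.

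Suppose $f$ is such a quadric. Write $\bar z\wedge R_f=f\Theta$ with $\Theta$ linear in $z$. Since $\bar z\wedge\Theta=0$ and $d\ge3$, Koszul exactness gives $\Theta=\bar z\wedge v$ with $v$ constant. A second application gives $R_f=fv+\mu(z)\bar z$ with $\mu$ linear. Both $f$ and $R_f$ vanish at every coordinate vector, so $\mu=0$. Then $R_f=0$ on $V$, a contradiction.

Thus $f=\sum_{m\in S}a_mz_m$. The linear maps $R_f$ and $\bar z$ are pointwise parallel on $V$. Either $\dim V=1$ or $\bar z$ has rank at least two on $V$, so $R_f=\mu\bar z$ there for a constant $\mu\ne0$. If some $a_m$ vanished, $z=e_m$ would give $\mu\nu_m=0$. We may therefore take $z=e_i/a_i-e_j/a_j$, which gives (2) for all distinct $i,j\in S$. □

### A.3 Mixed derivatives for non-twins

Let $\mathcal R=\mathbb R[p,\Sigma^{-1}]$, and let $\mathfrak m=(z_i-z_j)_{i,j}$ be the ideal of $\mathbb C\mathbf 1$. A real homogeneous function of integer degree killed by a power of $\mathfrak m$ is polynomial on the slice $\Sigma=1$, and so lies in $\mathcal R$.

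**Lemma 9.** *If $i\ne j$ are not twins, then $g_{ij}\in\mathcal R$.*

*Proof.* Let $J$ be generated by the monomials $z_iz_j$ of non-twin pairs. It suffices to show that all zeros of the ideal quotient $I:J$ lie in $\mathbb C\mathbf 1$. Suppose not, and let $S$ be maximal among the supports of its zeros outside that line. Since $I\subseteq I:J$, Lemma 8 shows that $S$ is a clique. In particular $S\ne[n]$, so the vectors $\nu_m$, $m\in S$, are independent.

*Localization.* Put $\mathfrak a=\mathfrak m\prod_{m\in S}z_m$. Work with smooth complex functions modulo those killed by a power of $\mathfrak a$. Differentiation and multiplication by $p_m$ descend to this quotient, the latter because derivatives of elements of $\mathfrak a^{r+1}$ lie in $\mathfrak a^r$. In the quotient:

- $\partial_m$ is injective for $m\in S$, because $\mathfrak a\subseteq(z_m)$.
- $J(\partial)g\ne0$, because $\mathfrak a$ does not vanish at the chosen zero.
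- For $m\notin S$, a power of $\partial_m$ kills $J(\partial)g$. Indeed, by maximality, $z_m\mathfrak a$ vanishes at every zero of $I:J$.

Call a multi-index $\kappa$ supported outside $S$ *bad* if $S\cup\operatorname{supp}\kappa$ is not a clique. The three properties show that $\partial^\kappa g\ne0$ for at least one bad $\kappa$, and for only finitely many. Choose such a $\kappa$ of largest degree, and put $\psi=\partial^\kappa g$. Then $\partial_m\psi=0$ for $m\notin S$.

*The equation for $\psi$.* Let $o=\sum_m\kappa_mk_m/|\kappa|$. Apply (11) with $f=z^\kappa$, and use Euler's identity for $\mathcal D\psi$, which has degree $-|\kappa|$. This gives
$$\sum_{m\in S}p_m\partial_m\mathcal D\psi\wedge(k_m-o)=0.$$
The vectors $k_m-o$, $m\in S$, are independent. Choose $\theta$ with $\theta^\top(k_m-o)=1$ for all of them. Contracting with $\theta$ gives
$$-|\kappa|\,\mathcal D\psi=\sum_{m\in S}p_m\partial_m(\theta^\top\mathcal D\psi)\,(k_m-o). \tag{13}$$

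We claim that the elements $\partial_m\psi$, $m\in S$, are linearly independent over $\mathbb C$. The annihilator of $\psi$ in the quotient is homogeneous and contains $I$. It is admissible, by applying (11) to the identity $\mathcal L\psi=-|\kappa|\mathcal D\psi\wedge o$. It contains $z_m$ for $m\notin S$ and no power of $\prod_{m\in S}z_m$, so its zero set has a component with support exactly $S$.

Suppose the annihilator contains a nonzero linear form $f$ in the variables of $S$. By Lemma 8, that component is $\{f=0\}$, and $\bar z\in L_S$ on it. Since $\theta$ annihilates $L_S$, the form $\theta^\top\bar z$ is a multiple of $f$ on $\mathbb C^S$. Hence $\theta^\top\mathcal D\psi=0$, and (13) gives $\mathcal D\psi=0$. This contradicts injectivity of $\partial_m$ and proves the claim.

The claim, (13), and equality of dimensions give
$$\operatorname{span}\{\nu_m:m\in S\}=\operatorname{span}\{k_m-o:m\in S\}. \tag{14}$$
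If $\kappa'$ is another choice of largest degree, (14) puts its point $o'$ in the affine hull of $o$ and the keys in $S$. Comparing barycentric coordinates gives $o'=o$. Thus $\kappa$ is unique.

*Contradiction.* For $j\in\operatorname{supp}\kappa$, apply $\partial^{\kappa-e_j}$ to (12). Each term with a nonzero coefficient has a bad multi-index outside $S$. Maximality and uniqueness leave only $\sum_{i\in S}Q_{ij}\partial_i\psi=0$. By the claim, $j$ is a twin of every member of $S$. If $|S|\ge2$, then (7) shows that $\kappa$ is not bad.

So $S=\{i\}$, and (2) and (14) give $\sum_j\kappa_jw_{ji}\nu_j\in\mathbb R\nu_i$. If $S\cup\operatorname{supp}\kappa\ne[n]$, independence forces $w_{ji}=0$ on $\operatorname{supp}\kappa$. These keys then lie on one line through $k_i$, so there is only one of them, and again $\kappa$ is not bad.

In the remaining case, every non-twin pair lies in $\operatorname{supp}\kappa$. For such a pair $j,l$, applying $\partial^{\kappa-e_j-e_l}$ to (12) leaves $Q_{jl}\psi=0$, a contradiction. □

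### A.4 Mixed derivatives for twins

We return to ordinary functions and begin with an observation. If $\varphi$ is homogeneous of degree zero and $\partial_l\varphi\in\mathcal R$ for all $l\ne i$, then
$$\varphi-t\log(p_i/\Sigma)\in\mathcal R\quad\text{for some constant }t. \tag{15}$$
Indeed, $p_i\partial_i\varphi\in\mathcal R$ by Euler's identity. Its derivatives in the other variables vanish on $p_i=0$, so it equals a constant $t$ there. Every first derivative of the function in (15) therefore lies in $\mathcal R$, and so does the function.

Put $C_{ij}=\ell_{ij}g_{ij}$ for twins and $C_{ij}=0$ otherwise. Evaluating (9) as in (5) and using Lemma 9 gives
$$C_{ij}+C_{jm}+C_{mi}\in\mathcal R.$$
Let $l,j$ be a non-twin pair. For every twin $m$ of $j$,
$$\partial_lC_{jm}=\ell_{jm}\,\partial_mg_{jl}\in\mathcal R. \tag{16}$$
The triangle relation then gives $\partial_lC_{im}\in\mathcal R$ for all $i,m$.

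If every index belongs to a non-twin pair, it follows that all $C_{im}\in\mathcal R$. Otherwise, by (7), exactly one index $e$ is a twin of all others. Take twins $j,m$ with $j\ne e$, and a non-twin $l$ of $j$. By (15), $C_{jm}=t\log(p_e/\Sigma)+\pi$ with $\pi\in\mathcal R$. By (16), $\partial_l\pi=t/\Sigma$ on the hyperplane $\ell_{jm}=0$. The derivative of a rational function of $p_l$ has no residue, so $t=0$. Thus all $C_{ij}$ lie in $\mathcal R$ in either case.

Now fix twins $i,j$, labeled so that $w_{ij}\ne0$. For $l\ne i,j$ we have $\partial_lC_{ij}=\ell_{ij}\partial_ig_{jl}$. The only possible poles of $g_{jl}$ are $\Sigma=0$ and $\ell_{jl}=0$, and both differ from $\ell_{ij}=0$. So the restriction of $C_{ij}$ to $\ell_{ij}=0$ depends only on $p_j$. Having degree zero, it is a constant $c_{ij}$. We conclude that $g_{ij}-c_{ij}/\ell_{ij}\in\mathcal R$.

### A.5 The polynomial remainder

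All mixed second derivatives of $g-\sum c_{ij}\phi_{ij}$ now lie in $\mathcal R$. Applying (15) to its first derivatives gives
$$G=\sum c_{ij}\phi_{ij}+\sum_m\gamma_mp_m\log p_m+T(y)$$
for a polynomial $T$. On $\Sigma=1$, the contribution of $T$ to (8) is $\sum_mp_m\nabla^2T(y)(u_m-y)\wedge k_m$. The other contributions have degree at most one, by (10).

Suppose $T$ has degree $r\ge2$, with leading part $T_r$. The degree-$r$ part of (8) is $-(r-1)\nabla T_r\wedge By$. Hence $\nabla T_r=\mu By$ for a polynomial $\mu\ne0$. Taking the curl gives $\nabla\mu\wedge By+\mu\omega=0$. Thus $\omega\wedge By=0$ for all $y$, and $\omega=0$ because $d\ge3$. It follows that $\nabla\mu=\mu_1By$ for a polynomial $\mu_1$, and
$$\nabla^2T_r=\mu B+\mu_1(By)(By)^\top.$$

If $r>2$, then $\mu_1\ne0$ and $r\ge4$. Since $\omega=0$, the form $Q$ is invariant under $z\mapsto z+t\mathbf 1$. So $Q(z)=\widetilde Q(\bar z)$, and (12) reads $\widetilde Q(\nabla)G=0$. This operator kills each $\phi_{ij}$ and the solution $y^\top By$, and it sends the logarithmic sum to an affine function. The part of degree $r-2\ge2$ is therefore $\mu_1\widetilde Q(By)=0$. This contradicts $Q\ne0$.

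Thus $T=\frac\alpha2y^\top By+\text{affine}$, with $\alpha\omega=0$, and $T$ contributes nothing to (8). The nonconstant part of (10) now forces $\sum_m\gamma_m\nu_m=0$, so all $\gamma_m$ equal one constant $\gamma$. The constant part is (4). This proves Theorem 2. □

## B Proof of the transfer lemma

### B.1 A differentiated system

Write $\eta_a=\partial\eta/\partial q_a$. Equation (1) is the first equation of
$$\sum_ad\eta_a\wedge dF_a=0,\qquad \sum_{a,b}d\eta_a\wedge d(\partial_bF_a)\wedge dF_b=0. \tag{17}$$
To obtain the second, differentiate the first in $q_b$, wedge with $dF_b$, and sum. The third derivatives of $\eta$ cancel by symmetry. This is an eigenvector-free form of the classical compatibility relations cited in Section 1. For $\eta\in C^2$, the calculation holds in distributions.

Both equations involve only second derivatives of $\eta$. Differentiate them through order $r\ge1$, and let $\mathcal A_r$ be the resulting matrix acting on the derivatives of $\eta$ of orders $2,\dots,r+2$. Since $\nabla s_i=s_i(k_i-K^\top s)$, its entries are polynomials in $(K,U,s)$. Its size and its degree in $s$ are bounded in terms of $d$ and $r$ alone. Deleting pairs with $s_i=0$ leaves it unchanged.

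### B.2 Finite type for a simplex

Consider a simplex memory with $Q\ne0$. Replacing $\nabla^2\eta$ by $\xi\xi^\top$ in (17) gives quadratic forms in $\xi$, called the symbols. We claim that for generic weights $p$ they have no common zero $\xi\in\mathbb C^d\setminus\{0\}$.

Suppose $\xi$ is one. Put $A=DF$, $z_m=\xi^\top(u_m-F)$, and $\tilde k_m=k_m-K^\top p$. Then $\bar z=\xi$ and $\sum_mp_mz_m=0$. The first symbol gives
$$A^\top\xi=\sum_mp_mz_mk_m=\lambda\bar z, \tag{18}$$
where $\lambda\ne0$ because $A$ is invertible. The second symbol is $\xi\wedge\sum_mp_mz_m\tilde k_m\wedge A^\top\tilde k_m$. Since $A^\top\nu_m=p_m\tilde k_m$, it equals $-\lambda^{-1}(\wedge^3A^\top)Q(z)$. Hence $Q(z)=0$.

Let $S=\operatorname{supp}z$. The point $[z]$ lies in a fixed proper algebraic subset of $\mathbb P(\mathbb C^S)$, given by $Q=0$ if $S=[n]$ and by $\bar z\in L_S$ otherwise. Define linear forms $t_m(z)$ by $\sum_mt_m=0$ and $\sum_mt_mk_m=\bar z$. By (18), $[p_m]_{m\in S}=[t_m(z)/z_m]_{m\in S}$. A rational map does not increase dimension, so $p$ lies in a proper algebraic subset. There are finitely many $S$, which proves the claim.

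Fix positive weights $p^*$ outside these sets and outside the hyperplanes $\ell_{ij}=0$, and let $q^*$ be the corresponding query. By the Nullstellensatz, the ideal of the symbols contains all forms of some degree $r_1+2\ge3$. So the truncations $\ker\mathcal A_{r+1}(p^*)\to\ker\mathcal A_r(p^*)$ are injective for $r\ge r_1$, and are eventually bijective. For large $r$, the kernel is therefore the space of formal solutions at $q^*$, modulo affine functions.

These formal solutions converge. Near $q^*$, the equations express the derivatives of order $r_1+2$ analytically in terms of the vector $Y$ of derivatives of orders $2,\dots,r_1+1$. Thus $\partial_aY=W_a(q)Y$ with analytic matrices $W_a$. Along $q^*+tx$ this is a linear differential equation whose solution is analytic in $(t,x)$ and has the given formal series.

Corollary 4 now gives $\dim\ker\mathcal A_r(p^*)\le j$ for some $r$, where $j=0$ in case (a) of Lemma 6 and $j=2$ in case (b).

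### B.3 Passing to actual queries

The order $r$ can be bounded in terms of $d$. For each $j\in\{0,2\}$, the conditions $\dim\ker\mathcal A_r\le j$ define Zariski-open subsets of the space of data $(K,U,s)$ with $d+1$ pairs. By the Noetherian property, their union over $r$ equals a finite subunion.

Extend $p^*$ by zeros to the full memory. A minor of $\mathcal A_r$ that certifies the kernel bound is nonzero at these weights. Its degree in $s$ is at most some $N=N(d)$. Using $\sum_is_i=1$, write it as a nonzero homogeneous polynomial $\Delta=\sum_{|\kappa|=N}\Delta_\kappa s^\kappa$. Then
$$Z(q)^N\Delta(s(q))=\sum_{|\kappa|=N}\Delta_\kappa\exp\Big(\sum_i\kappa_ik_i^\top q\Big).$$
By (K), the exponents are distinct. Linear independence of exponentials, used for pair sums by Anonymous (2027), shows that this analytic function is not identically zero. Hence $\dim\ker\mathcal A_r\le j$ on a dense open set of queries.

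In case (a), $\mathcal A_r$ has a smooth left inverse on that set. Every symmetrizer satisfies $\nabla^2\eta=0$ there, and hence throughout its domain by continuity.

In case (b), $\eta^{(1)}=\frac12q^\top M^{-1}q$ and $\eta^{(2)}=\log Z$ are symmetrizers. Their Hessians are independent on a dense open set. Otherwise $\nabla^2\log Z=\lambda(q)M^{-1}$ everywhere, and symmetry of third derivatives makes $\lambda$ constant. This is impossible because $\nabla\log Z$ is bounded and nonconstant.

So, on a dense open set, the derivatives of orders $2,\dots,r+2$ of a smooth symmetrizer $\eta$ are combinations of those of $\eta^{(1)},\eta^{(2)}$, with common smooth coefficients $a(q),c(q)$. Differentiating the second-order identity and subtracting the third-order one gives $\nabla a=\nabla c=0$. Thus (6) holds locally on a dense open set.

Finally, at any query the derivatives of $\eta^{(1)},\eta^{(2)}$ of orders $2,\dots,r'$ are independent for some $r'$, since $\log Z$ is analytic and not quadratic. By continuity, the corresponding derivatives of $\eta$ lie in their span near that query. The coefficients are smooth and locally constant on a dense open set, so they are constant near the query. Connectedness gives (6). □
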